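# THREE-WAY CALIBRATION: OPTIMAL CONTRAST BANDS FOR EVERY MENU OF SOURCE CORRECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Real labels that repair a synthetic predictor can also certify which repair is best. The existing guarantee for this reuse requires Gaussian noise, a covariance known up to scale, hard corrections, and a common real-data count. It also pays a union bound over the menu. We remove these restrictions. A three-way split writes every risk-contrast error as an average of decoupled terms, although each predictor is fitted on all the labels. Twenty-four scalar confidence statements then cover every affine recipe and every later budget, even for an infinite menu. The covariance may be unknown, and completed fits can be compared under symmetric noise with no moments. Under Gaussian noise, the band is locally optimal up to a numerical constant for each individual menu. It can match, comparison by comparison, any valid band that knows the covariance. For a simple menu in dimension $d$, it reduces the earlier radius by a factor of order $\sqrt d$.

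## 1 INTRODUCTION

A practitioner with a synthetic predictor rarely knows exactly where to correct it. The direction, the strength, and the number of real labels can all be varied, so a realistic menu is large and its members are similar. Charging separately for each comparison wastes that similarity. We ask how narrow a certificate can be *for the menu actually in use*, and how little it needs to know about the noise.

Our starting point is the main theorem of *Contrast-First Calibration* (Anonymous, n.d.; henceforth CFC). It treats $K$ recipes with orthogonal projectors $P_a$, a pilot $Y\sim N(f,S)$ with known $S$, and a common retention $\alpha$. Its radius is

$$\rho^{\rm CFC}_{ab}(\alpha)=2\sqrt{2LU_{ab}}+(1+\alpha^2)\{2\sqrt L\|T_{ab}\|_F+2L\|T_{ab}\|_{\rm op}\},\qquad L=\log\bigl(5\tbinom K2/\delta\bigr).\tag{1}$$

Here $T_{ab}=S^{1/2}(P_a-P_b)S^{1/2}$, and $U_{ab}$ is an observable bound on the variance scale of a linear error. The radius holds for all pairs and all $\alpha\in[0,1]$ with probability $1-\delta$.

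**A worked one-direction example.** Let $S=vI$, and suppose a source $G$ has $\|G-f\|^2\le v$. Source data suggest correcting along a unit vector $e_0$. To allow for a small misalignment, offer every unit direction within distance $d^{-1/2}$ of $e_0$. This menu is infinite, so (1) does not apply. Already on a finite submenu, every recipe has a comparison with radius at least $v\sqrt d\log2$. At fixed confidence, our band covers the whole continuum with expected radius $O(v)$. Appendix C verifies both claims.

**What is proved.** Theorem 1 gives a closed-form simultaneous band for arbitrary affine recipes with recipe-specific counts. Its error budget involves neither $K$ nor $d$. Corollary 2 covers future budgets when the entire covariance is unknown. Theorem 3 shows that, in a local sense, no valid Gaussian band is narrower by more than a constant factor, whatever the menu. Proposition 4 controls the width beyond Gaussian noise and shows that the number of batches has the right order.

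**Relation to earlier guarantees.** Rohde & Dümbgen (2013) avoid a union bound for nested Gaussian models and use one for general coordinate models. Trippe et al. (2023) compare two affine estimates with approximate coverage. Arlot et al. (2010) and Zinovev (2026) give finite-sample regions for a mean with unknown dependence, which amounts to covering fixed linear functionals. Our targets are quadratic and depend on the data used to assess them. We know of no earlier band for such targets with a matching lower bound for every menu. Appendix D compares the statements and credits the tools.

## 2 AN AFFINE MENU AND A PILOT IN SIX FOLDS

Let $f\in\mathbb R^d$ be the target and $Y=f+\varepsilon$ the pilot estimate from $p$ real labels. A *plan* $a$ specifies a vector $c_a$, a matrix $A_a$, and a final count $N_a\ge p$. Its predictor is $c_a+A_a\overline Y_{N_a}$, where $\overline Y_{N_a}$ pools the pilot with independent new labels of the same kind. With $\alpha_a=p/N_a$ and $S=\operatorname{Cov}(Y)$, its risk given the pilot is

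$$Q_a=\|c_a+A_a\{f+\alpha_a(Y-f)\}-f\|^2+\alpha_a(1-\alpha_a)\operatorname{tr}(A_aSA_a^\top).\tag{2}$$

At $\alpha_a=1$ we omit the trace, and $Q_a$ is the realized loss. Otherwise we treat the trace as known until Corollary 2.

**What is held fixed.** As in CFC, we condition on the source data, which determine the menu and are independent of the pilot. Let $\mathcal I$ be the set of comparisons $i=(a,b)$ of interest. Each contrast $q_i(Y,f)=Q_a-Q_b$ is a polynomial of total degree at most two in $(Y,f)$. Put

$$h_i(y)=\nabla_fq_i(y,y),\qquad H_i=\tfrac12\nabla_f^2q_i .$$

We take $\mathcal I$ countable. A continuum is covered through a dense subset whenever the coefficients and the weights below are continuous in $i$.

The *hard protocol* of CFC has $c_a=P_aG_a$ and $A_a=I-P_a$, and compares plans with the same $\alpha$. There,

$$h_i(y)=2P_a(y-G_a)-2P_b(y-G_b),\qquad H_i=(1-\alpha^2)(P_a-P_b).\tag{3}$$

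**What is assumed about the noise.** The pilot is the average of six fold estimates $Y_j$. Each comes with an observable matrix $R_j$, and the six pairs $(Y_j,R_j)$ are independent. We require only a confidence bound in one direction at a time:

$$\mathbb P\{x^\top(Y_j-f)>\|R_j^\top x\|\}\le\delta/24\qquad\text{for each fixed }x\in\mathbb R^d.\tag{4}$$

The principal case has $6k$ independent batch estimates $X_l$, with $k$ averaged in each fold. They need not be identically distributed. Suppose $f$ has halfspace depth at least $\eta\in(0,\frac12]$, meaning $\mathbb P(x^\top X_l\le x^\top f)\ge\eta$ for all $x$ and $l$. Then (4) holds with

$$k=\lceil8\eta^{-1}\log(24/\delta)\rceil,\qquad R_j=\sqrt{2/(\eta k)}\,[X_l-Y_j]_{l\in\text{fold }j}.\tag{5}$$

Noise symmetric about zero allows $\eta=1/2$, with no moment assumption. Centered noise with kurtosis at most $\kappa$ in every direction allows $\eta=1/(4\kappa)$. Appendix A.1 has the proofs.

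The model of CFC is included without extra labels. Given $Y\sim N(f,S)$ with known $S$, simulate independent $Z_l\sim N(0,S)$ and set $X_l=Y+\sqrt{6k}(Z_l-\overline Z)$. These are independent $N(f,6kS)$ vectors with average $Y$.

**What is certified.** If $|\widehat q_i-q_i(Y,f)|\le\rho_i$ for all comparisons, then every plan $a$, however it was selected, satisfies

$$Q_a-\inf_bQ_b\le\max\Bigl\{0,\ \sup_{b\ne a}(\widehat q_{ab}+\rho_{ab})\Bigr\}.\tag{6}$$

Here $b$ ranges over $a$ and the plans compared with it.

## 3 THREE PARTS: ONE EVENT FOR EVERY RECIPE AND BUDGET

Group the folds into three *parts*. For $r=1,2,3$ define

$$V_r=\tfrac12(Y_{2r-1}+Y_{2r}),\qquad\varepsilon_r=V_r-f,\qquad E_r=\sqrt2\,[\,Y_{2r-1}-Y_{2r},\ R_{2r-1},\ R_{2r}\,].$$

Below, $(r,s,t)$ ranges over the six permutations of $(1,2,3)$. The score contrast and an auxiliary direction, both observable, are

$$\widehat q_i=q_i(Y,Y)-\frac16\sum_{r=1}^3\{h_i(V_r)-H_i(V_r-Y)\}^\top(V_r-Y),\qquad g_i^{rt}=\nabla_fq_i\Bigl(V_r,\frac{2V_r+V_t}3\Bigr).\tag{7}$$

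In the hard protocol, averaging $\widehat q_i$ over the simulated Gaussian split returns the score contrast of CFC. Keeping the split gives the exact identity

$$\widehat q_i-q_i(Y,f)=\frac16\sum_{(r,s,t)}\bigl\{\varepsilon_s^\top g_i^{rt}-\varepsilon_s^\top H_i\varepsilon_t\bigr\}.\tag{8}$$

In each term, $\varepsilon_s$ multiplies a vector independent of part $s$. Thus the error for predictors fitted on *all* labels is an average of holdout errors.

Let $w_i^r\in(0,\infty)$ be weights computed in any way from part $r$. They decide which comparisons receive short intervals. Unit weights are allowed.

**Theorem 1 (A contrast event for every menu).** *Assume (4), and let $(q_i)_{i\in\mathcal I}$ be any polynomials of total degree at most two. Define*

$$\Lambda_{rst}=\sup_{j\in\mathcal I}\frac{\|E_s^\top g_j^{rt}\|}{w_j^r}+\sup_{j\in\mathcal I}\frac{\|E_s^\top H_jE_t\|_{\rm op}}{w_j^r},\qquad\rho_i=\frac16\sum_{(r,s,t)}w_i^r\Lambda_{rst}.\tag{9}$$

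*With probability at least $1-\delta$, we have $|\widehat q_i-q_i(Y,f)|\le\rho_i$ for every $i\in\mathcal I$. In particular, (6) holds for any affine recipe and any later count chosen after the pilot.*

**Proof idea.** The direction in which one fold has its largest error is independent of the other fold in its part. Applying (4) to that single direction bounds the whole supremum. One such comparison of folds handles a linear term of (8), and two handle a bilinear term. Appendix A counts twenty-four uses of (4) in total.

**Unknown covariance at future budgets.** With (5), the radius makes no use of $S$. Only the trace in (2) does, and that term is linear in $S$. We can therefore treat $S$ as part of the target.

**Corollary 2 (Covariance-free assessment).** *Let the pilot average $12k$ i.i.d. batches with mean $f$ and unknown covariance $12kS$. From disjoint pairs $(X,X')$ form*

$$\widetilde X=\bigl(\tfrac12(X+X'),\ ZZ^\top\bigr),\qquad Z=(X-X')/\sqrt{24k}.$$

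*Suppose every linear functional of $\widetilde X$ has finite fourth moment and kurtosis at most $\kappa$. Apply (5), (7) and (9) to these $6k$ vectors, with target $(f,S)$ and $\eta=1/(4\kappa)$. The resulting band does not use $S$ and satisfies the conclusion of Theorem 1. Gaussian batches allow $\kappa=15$, and log-concave batches allow a universal $\kappa$.*

**Algorithm 1: certify a menu, then choose a plan**

1. **Declare.** Build the plans from source data and fix a weight rule.
2. **Split.** Form the six folds and compute $V_r$, $E_r$ and $w^r$.
3. **Calibrate.** Compute the six numbers $\Lambda_{rst}$, or upper bounds on them.
4. **Choose.** Select a recipe and count, and report (6).
5. **Fit.** Pool the entire pilot with the newly purchased labels.

## 4 MATCHING EVERY VALID BAND

Call a band $(\widehat q_i^\circ(Y),\rho_i^\circ(Y))_{i\in\mathcal I}$ *honest* if, for every $f$ and $Y\sim N(f,S)$, it covers all the $q_i(Y,f)$ simultaneously with probability at least $1-\delta$. Its centers and radii are arbitrary measurable functions. They may use $S$ and may be designed for this particular menu.

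**Theorem 3 (Optimality for each menu).** *Let the batches be i.i.d. $N(f,6kS)$, use (5) with $\eta=1/2$, and let $\delta\le1/4$ and $0<\theta<1$. For any honest band, put $\Gamma_r=\sup_j\rho_j^\circ(V_r)/w_j^r$. With probability at least $1-4\delta^{1-\theta}$,*

$$\rho_i\le\frac C{\theta^2}\sum_{r=1}^3\Gamma_rw_i^r\qquad\text{for every }i\in\mathcal I.\tag{10}$$

*The constant $C$ is numerical: it does not depend on the menu, $d$, $f$, $S$ or $\delta$. In the hard protocol, the same conclusion holds for the band of Corollary 2 with Gaussian batches and $\kappa=15$.*

Two choices of weights explain the statement. With fixed weights, our largest normalized radius is within a constant factor of that of every honest band, and the procedure needs no knowledge of the competitor. If a competitor with positive finite radii is supplied, the choice $w_i^r=\rho_i^\circ(V_r)$ gives

$$\rho_i\le C\theta^{-2}\{\rho_i^\circ(V_1)+\rho_i^\circ(V_2)+\rho_i^\circ(V_3)\}\qquad\text{for every }i.$$

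Every honest Gaussian band can therefore be converted into one that is valid under (4) alone, at a constant cost for each comparison.

**The sense in which this is local.** The vector $V_r$ has law $N(f,3S)$. This is exactly the law of an ordinary pilot whose target is drawn from $N(f,2S)$. The benchmark is therefore the competitor's actual radius at a target displaced on the scale of the pilot noise.

Some displacement is necessary. The constant predictors $\pm x/4$, for unit $x$, have contrasts $\pm x^\top f$, so every confidence ball gives a band for them. When $S=I$, an honest ball can have radius $O(d^{1/4})$ at any one preassigned target (Li, 1989; Baraud, 2004). No band achieves this at all targets, since the minimax estimation error has order $d^{1/2}$. Hence no single procedure matches every competitor at $f$ itself.

## 5 THE SCOPE AND PRICE OF THE ASSESSMENT

Table 1 compares the guarantees. Their numerical constants differ, and (1) can be shorter for a small menu.

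**Table 1: Two guarantees for reused labels.**

| | CFC, Theorem 1 and Corollary 2 | This paper |
|---|---|---|
| Corrections | Orthogonal projectors | All affine maps |
| Later counts | Common to both recipes | Recipe-specific |
| Menu | Finite, with a union bound | Any size, no union bound over it |
| Noise | Gaussian | Condition (4) |
| Covariance | Known, or an unknown scalar | May be wholly unknown |
| Lower bound | None | Gaussian, local, for every menu |

**A band inside the earlier one.** In the setting of CFC's Theorem 1, nothing need be lost. Its proof charges $2e^{-L}$ to the linear tail and $3e^{-L}$ to the other events for each pair. A standard normal satisfies $\mathbb P(|Z|>\sqrt{2L})\le e^{-L}$, so (1) in fact fails with probability at most $4\delta/5$. Intersect it with our band at error level $\delta/5$. The result has coverage $1-\delta$ and lies inside the CFC band on every dataset.

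**Pair-specific radii without the covariance.** For a finite hard menu with Gaussian batches, one can also run Corollary 2 separately on each pair. Use unit weights over $\alpha$ and error level $\delta'=\{\delta/(4\binom K2)\}^2$. Apply Theorem 3 with $\theta=1/2$ to the one-pair CFC band, whose logarithm is $\log(5/\delta')\le3L$. With probability $1-\delta$, every radius is then at most a constant times the sum of (1) evaluated at $V_1,V_2,V_3$. This uses $O(L)$ batches and no knowledge of $S$.

**Proposition 4 (Width and batch count beyond Gaussian noise).**

*(a) In the hard protocol, use (5) and nonrandom weights $w_i^r=w_i$. For any independent batches with mean $f$,*

$$\mathbb E\sup_i\frac{\rho_i}{w_i}\le C(\eta,\delta)\,\mathbb E\sup_i\frac{|\widehat q_i-q_i(Y,f)|}{w_i}.$$

*(b) Suppose a nonrandomized rule uses $n$ batches, always returns a bounded interval, and has coverage $1-\delta$ whenever $f$ has depth at least $\eta$. Then $n\ge\log(1/\delta)/(2\eta)$, already for comparing the constant predictors $0$ and $1$ in dimension one.*

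Part (a) says that the expected radius is at most a fixed multiple of the error it must cover, for every noise law and every hard menu. Part (b) shows that (5) has the right dependence on both $\eta$ and $\delta$.

## 6 DISCUSSION

For affine corrections, a pilot can be fully reused and still support a certificate of optimal order. The price of a menu is measured by the six observable numbers in (9), and its cardinality plays no role.

Several limits remain. The constant in Theorem 3 is large, and we report no experiments. The band depends on the split, and the suprema may be hard to compute for a continuum of recipes. An unknown covariance requires physically separate batches. The menu must be independent of the pilot, and the final count must be chosen before the new labels are seen.

## REFERENCES

Anonymous (n.d.). Contrast-first calibration: Reusing labels to compare synthetic sources. Manuscript under review.

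S. Arlot, G. Blanchard, and E. Roquain (2010). Some nonasymptotic results on resampling in high dimension, I: Confidence regions. *Annals of Statistics* 38.

Y. Baraud (2004). Confidence balls in Gaussian regression. *Annals of Statistics* 32.

P. C. Bellec and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49.

V. de la Peña and E. Giné (1999). *Decoupling: From Dependence to Independence*. Springer.

M. Fradelizi (2009). Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications. *Electronic Journal of Probability* 14. Numbering follows arXiv:0807.0080.

E. Giné and J. Zinn (1984). Some limit theorems for empirical processes. *Annals of Probability* 12.

I. Kim and A. Ramdas (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli* 30.

A. K. Kuchibhotla, S. Balakrishnan, and L. Wasserman (2024). The HulC: Confidence regions from convex hulls. *Journal of the Royal Statistical Society B* 86.

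K.-C. Li (1989). Honest confidence regions for nonparametric regression. *Annals of Statistics* 17.

F. Nazarov, M. Sodin, and A. Volberg (2003). The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. *St. Petersburg Mathematical Journal* 14.

D. G. Rasines and G. A. Young (2023). Splitting strategies for post-selection inference. *Biometrika* 110.

J. Robins and A. van der Vaart (2006). Adaptive nonparametric confidence sets. *Annals of Statistics* 34.

A. Rohde and L. Dümbgen (2013). Statistical inference for the optimal approximating model. *Probability Theory and Related Fields* 155. arXiv:0802.3276.

B. L. Trippe, S. K. Deshpande, and T. Broderick (2023). Confidently comparing estimates with the c-value. *Journal of the American Statistical Association*. arXiv:2102.09705.

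R. Zinovev (2026). Confidence regions for a mean from sign-flipped residuals. arXiv:2611.40514.

## A PROBABILITY TOOLS AND THE SIMULTANEOUS GUARANTEE

### A.1 The scalar condition

Fix $x$ and a fold $j$. Under the depth condition, Chernoff's bound shows that at least $\eta k/2$ of its batches satisfy $x^\top X_l\le x^\top f$, except with probability $e^{-\eta k/8}\le\delta/24$. If $u=x^\top(Y_j-f)>0$, each such batch has $|x^\top(X_l-Y_j)|\ge u$. Hence $\|R_j^\top x\|^2\ge u^2$, which proves (4).

Next let $T$ be centered and nondegenerate, with $\mathbb ET^4\le\kappa(\mathbb ET^2)^2$. Hölder's inequality gives $(\mathbb E|T|)^2\ge\mathbb ET^2/\kappa$. Cauchy–Schwarz gives $\frac12\mathbb E|T|=\mathbb ET_-\le\{\mathbb ET^2\,\mathbb P(T\le0)\}^{1/2}$. Therefore $\mathbb P(T\le0)\ge1/(4\kappa)$, which also holds if $T=0$.

### A.2 From one direction to a supremum

**Lemma 5.** *Under (4), for each part $s$ and each nonrandom nonempty $\mathcal X\subset\mathbb R^d$, with probability at least $1-\delta/12$,*

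$$\sup_{x\in\mathcal X}|x^\top\varepsilon_s|\le\sup_{x\in\mathcal X}\|E_s^\top x\|.$$

*Proof.* Take $s=1$ and suppose first that $\mathcal X$ is bounded. Neither side changes if $\mathcal X$ is replaced by the closure of $\mathcal X\cup-\mathcal X$. Condition on fold 1, and let $x_*$ maximize $x^\top(Y_1-f)$ over this compact set. Apply (4) to fold 2 and $x_*$. Except with probability $\delta/24$,

$$\sup_x|x^\top(Y_1-f)|=x_*^\top(Y_1-Y_2)+x_*^\top(Y_2-f)\le|x_*^\top(Y_1-Y_2)|+\|R_2^\top x_*\|\le\|E_1^\top x_*\|.$$

Exchange the two folds and average the resulting bounds.

If $\mathcal X$ is unbounded, a violation for $\mathcal X$ is also a violation for its intersection with every sufficiently large ball. Fatou's lemma completes the proof. □

### A.3 The three-way identity

Drop the index $i$. Since $h$ is affine, $h(y)=h(f)+M(y-f)$ for a matrix $M$. Put $B=M-H$. Taylor expansion in the second argument is exact and gives

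$$q(Y,Y)-q(Y,f)=h(Y)^\top\varepsilon-\varepsilon^\top H\varepsilon=h(f)^\top\varepsilon+\varepsilon^\top B\varepsilon.$$

The vectors $V_r-Y=\varepsilon_r-\varepsilon$ sum to zero. Hence the sum in (7) equals

$$\sum_r(\varepsilon_r-\varepsilon)^\top B(\varepsilon_r-\varepsilon)=\sum_r\varepsilon_r^\top B\varepsilon_r-3\varepsilon^\top B\varepsilon.$$

Using $\varepsilon=\frac13\sum_r\varepsilon_r$, we obtain

$$\widehat q-q(Y,f)=h(f)^\top\varepsilon+\frac16\sum_{r\ne s}\varepsilon_s^\top B\varepsilon_r.\tag{11}$$

Since $\nabla_fq(y,x)=h(y)+2H(x-y)$, we also have

$$g^{rt}=h(f)+M\varepsilon_r+\tfrac23H(\varepsilon_t-\varepsilon_r).$$

Insert this in the right side of (8). The last summand cancels on exchanging $r$ and $t$. What remains is (11), which proves (8).

Under the simulated Gaussian split, $V_r-Y$ is independent of $Y$ and has covariance $2S$. Thus $\mathbb E[\widehat q\mid Y]=q(Y,Y)-\operatorname{tr}(BS)$, which is the CFC score contrast in the hard protocol.

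### A.4 Proof of Theorem 1

For each permutation, condition on parts $r$ and $t$. Apply Lemma 5 to part $s$ with $\mathcal X=\{g_j^{rt}/w_j^r:j\in\mathcal I\}$ to get

$$\sup_j|\varepsilon_s^\top g_j^{rt}|/w_j^r\le\sup_j\|E_s^\top g_j^{rt}\|/w_j^r.$$

This takes six applications.

For each $r$, let $s<t$ be the other two indices. Two more applications give

$$\sup_j\frac{|\varepsilon_s^\top H_j\varepsilon_t|}{w_j^r}\le\sup_j\frac{\|E_s^\top H_j\varepsilon_t\|}{w_j^r}\le\sup_j\frac{\|E_s^\top H_jE_t\|_{\rm op}}{w_j^r}.$$

The first conditions on parts $r,t$ and uses $\mathcal X=\{H_j\varepsilon_t/w_j^r\}$ for part $s$. This set is unobserved, which the lemma permits. The second conditions on parts $r,s$ and uses $\mathcal X=\{H_jE_su/w_j^r:j\in\mathcal I,\ \|u\|\le1\}$ for part $t$. Since $H_j$ is symmetric, the same bound serves for $(r,t,s)$.

The twelve applications fail with total probability at most $\delta$. Otherwise each summand of (8) is at most $w_i^r\Lambda_{rst}$ in absolute value, for every $i$. □

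### A.5 Proof of Corollary 2

Give symmetric matrices the trace inner product. The vectors $\widetilde X$ are i.i.d. with mean $(f,S)$, and their first components average to $Y$. By (2), each contrast is a known polynomial of degree at most two in $(Y,f,S)$. Appendix A.1 gives (4) in the enlarged space, so Theorem 1 applies.

A centered Gaussian polynomial of degree at most two is a sum of independent variables $aW+b(W^2-1)$, with $W$ standard normal. Each has variance $a^2+2b^2$ and fourth cumulant $48b^2(a^2+b^2)\le12(a^2+2b^2)^2$. The sum therefore has kurtosis at most 15.

For log-concave batches, the pair $(X,X')$ is log-concave. Let $T$ be a centered quadratic polynomial of it, and put $c=(2\mathbb ET^2)^{1/2}$. Then $\mathbb P(|T|>c)\le\frac12$, and (12) below gives $\mathbb P(|T|>8\lambda^2c)\le2^{-\lambda}$ for $\lambda>1$. Integration bounds the kurtosis by a universal constant. □

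## B THE COMPARISON WITH AN ARBITRARY HONEST BAND

### B.1 A dilation inequality

Let $\mu$ be a log-concave probability measure, and let $\Phi$ be a polynomial of degree at most two with values in a normed space. For $c>0$ and $\lambda>1$,

$$\mu(\|\Phi\|>8\lambda^2c)\le\mu(\|\Phi\|>c)^\lambda.\tag{12}$$

This is Theorem 2 and Fact 2 of Fradelizi (2009), extending Nazarov et al. (2003). We have used the bound $2(2\lambda-1)^2-1\le8\lambda^2$ for the second Chebyshev polynomial. By monotone limits, (12) also holds for $c=0$ and for the supremum norm over countably many coordinates.

### B.2 What honesty implies

Draw $F\sim N(f,2S)$ and then $Y^*\mid F\sim N(F,S)$. The vector $Y^*$ has the law of $V_r$. Given $Y^*=y$, the law of $F$ is that of $m(y)+\zeta$, where

$$m(y)=(2y+f)/3,\qquad\zeta\sim N(0,\tfrac23S).$$

Define

$$\pi(y)=\mathbb P_\zeta\bigl\{\exists j:\ |q_j(y,m(y)+\zeta)-\widehat q_j^\circ(y)|>\rho_j^\circ(y)\bigr\}.$$

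Averaging the coverage guarantee over $F$ gives $\mathbb E\pi(V_r)\le\delta$. By Markov's inequality, $\pi(V_r)\le\delta^\theta$ for all three parts, except with probability $3\delta^{1-\theta}$.

Fix $r$ and condition on part $r$ alone. Assume that $y=V_r$ satisfies $\pi(y)\le\delta^\theta$. Assume also that $\Gamma_r<\infty$, since (10) is otherwise trivial. The weights $w_j=w_j^r$ are now constants. Set

$$\Phi(z)=\Bigl(\frac{q_j(y,m(y)+z)-\widehat q_j^\circ(y)}{w_j}\Bigr)_{j\in\mathcal I}.$$

Then $\mathbb P(\|\Phi(\zeta)\|_\infty>\Gamma_r)\le\delta^\theta$. For a $\lambda>1$ chosen below, (12) gives

$$\mathbb P(\|\Phi(\zeta)\|_\infty>\tau)\le\gamma,\qquad\tau=8\lambda^2\Gamma_r,\quad\gamma=\delta^{\theta\lambda}.$$

We now eliminate the competitor's center. Define

$$\phi(z)=\sup_j|\nabla_fq_j(y,m(y))^\top z|/w_j,\qquad\psi(z,z')=\sup_j|z^\top H_jz'|/w_j.$$

With $z_\pm=(z\pm z')/\sqrt2$, polarization gives

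$$2\phi(z)=\|\Phi(z)-\Phi(-z)\|_\infty,\qquad4\psi(z,z')=\|\Phi(z_+)+\Phi(-z_+)-\Phi(z_-)-\Phi(-z_-)\|_\infty.$$

Let $\zeta'$ be an independent copy of $\zeta$. At $(z,z')=(\zeta,\zeta')$, every argument of $\Phi$ above has the law of $\zeta$. Hence

$$\mathbb P\{\phi(\zeta)>\tau\}\le2\gamma,\qquad\mathbb P\{\psi(\zeta,\zeta')>\tau\}\le4\gamma.\tag{13}$$

### B.3 Proof of Theorem 3

We keep $\eta$ general, for use in Appendix B.4. The evaluation point in (7) was chosen so that $(2V_r+V_t)/3=m(y)+\varepsilon_t/3$. Thus $g_j^{rt}=\nabla_fq_j(y,m(y))+\frac23H_j\varepsilon_t$, and

$$\Lambda_{rst}\le\sup_u\phi(E_su)+\sup_u\psi(E_su,\tfrac23\varepsilon_t)+\sup_{u,u'}\psi(E_su,E_tu'),\tag{14}$$

where $u,u'$ are unit vectors in $\mathbb R^{2k+1}$. Choose a $\frac12$-net of that sphere with at most $n_0=5^{2k+1}$ points. Restricting the three suprema to the net loses factors of at most 2, 2 and 4.

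Within a part, the difference of the fold means and the two residual matrices are independent, centered and Gaussian. The difference has covariance $12S$. By (5),

$$\operatorname{Cov}(R_jx)\preceq\frac2{\eta k}\,6k\|x\|^2S=\frac{12}\eta\|x\|^2S,$$

and this covariance is a scalar multiple of $S$. So $E_su\sim N(0,cS)$ with $c\le24/\eta$. Equivalently, $E_su$ has the law of $\sigma\zeta$ for some $0\le\sigma\le6/\sqrt\eta$. Also, $\frac23\varepsilon_t$ has the law of $\sqrt2\zeta$. Parts $s$ and $t$ are independent of each other and of part $r$.

Apply (13) at every net point and every pair of net points. Except with conditional probability $(6n_0+4n_0^2)\gamma\le10n_0^2\gamma$, (14) gives

$$\Lambda_{rst}\le\Bigl(\frac{12}{\sqrt\eta}+\frac{12\sqrt2}{\sqrt\eta}+\frac{144}\eta\Bigr)\tau\le\frac{173\,\tau}\eta.\tag{15}$$

Choose

$$\lambda=\frac{\log(84n_0^2/\delta)}{\theta\log(1/\delta)}>1,$$

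so that $84n_0^2\gamma=\delta$. Summed over the six permutations, the failures of (15) contribute at most $60\delta/84$. Adding the Markov events gives at most $4\delta^{1-\theta}$.

Since $\delta\le1/4$, the choice of $k$ in (5) gives $\lambda\le C'/(\theta\eta)$ for a numerical $C'$. Hence $\Lambda_{rst}\le C''\theta^{-2}\eta^{-3}\Gamma_r$ for all permutations. Substitution in (9) proves (10).

### B.4 Unknown covariance in the hard protocol

Now use Corollary 2, with $\eta=1/60$. The first components of the $\widetilde X_l$ are i.i.d. $N(f,6kS)$, so the preceding argument applies to them. In the enlarged space, $H_j$ is padded with zeros and $g_j^{rt}$ gains the matrix component

$$J_j=-\alpha(1-\alpha)(P_a-P_b)=-\frac\alpha{1+\alpha}H_j.$$

Let $\Delta_j$ be the maximum of $|Z_l^\top J_jZ_l-Z_{l'}^\top J_jZ_{l'}|$ over $l\ne l'$ in part $s$. By the definition of $E_s$, the new component adds at most $(2+8/\eta)^{1/2}\Delta_j$ to $\|E_s^\top g_j^{rt}\|$. Since $\alpha/(1+\alpha)\le\frac12$,

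$$\sup_j\Delta_j/w_j\le\tfrac12\max_{l\ne l'}\psi(Z_l+Z_{l'},\,Z_l-Z_{l'}).$$

The two arguments are independent copies of $\sqrt3\zeta$. By (13), the right side is at most $3\tau/2$, except with probability $4\binom{2k}2\gamma\le4n_0^2\gamma$.

This adds at most $5\tau/\eta$ to (15), and at most $24\delta/84$ to the failure probability over all permutations. The total remains at most $3\delta^{1-\theta}+\delta\le4\delta^{1-\theta}$. □

## C WIDTH, BATCH COUNT, AND THE WORKED EXAMPLE

**Proof of Proposition 4(a).** Write $\xi_l=X_l-f$, $z_i=\widehat q_i-q_i(Y,f)$, and $\|z\|_w=\sup_i|z_i|/w_i$. With $D=P_a-P_b$, (3) gives

$$M_i=2D,\qquad H_i=(1-\alpha^2)D,\qquad B_i=(1+\alpha^2)D.$$

For batches $l,l'$ in different parts, (11) implies

$$\mathbb E[z_i\mid X_l]=\frac{h_i(f)^\top\xi_l}{6k},\qquad\mathbb E[z_i\mid X_l,X_{l'}]-\mathbb E[z_i\mid X_l]-\mathbb E[z_i\mid X_{l'}]=\frac{\xi_l^\top B_i\xi_{l'}}{12k^2}.$$

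Jensen's inequality therefore gives

$$\mathbb E\|(h_i(f)^\top\xi_l)_i\|_w\le6k\,\mathbb E\|z\|_w,\qquad\mathbb E\|(\xi_l^\top B_i\xi_{l'})_i\|_w\le36k^2\,\mathbb E\|z\|_w.$$

Both $M_i$ and $H_i$ are multiples of $B_i$ with coefficients in $[0,2]$. Each column of $E_s$ is a fixed linear combination of the $\xi_l$ in part $s$. So every entry of $E_s^\top g_i^{rt}$ and $E_s^\top H_iE_t$ is a combination of the two displayed kinds of terms, with coefficients bounded in terms of $k$ and $\eta$ alone. Bound each norm in (9) by the sum of the absolute entries and take expectations. □

**Proof of Proposition 4(b).** The loss contrast is $2f-1$. Let each batch equal $f/\eta$ with probability $\eta$, and zero otherwise. Its mean $f$ has depth at least $\eta$. For every $f$, the all-zero sample has probability at least $(1-\eta)^n$. If this exceeds $\delta$, the interval reported on that sample must contain every real number. Thus $\delta\ge(1-\eta)^n\ge e^{-2\eta n}$. □

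**The worked example.** Let $d\ge2$. The recipes have $P_e=I-ee^\top$ and the common source $G$. Put $\nu(y)=|e_0^\top y|+d^{-1/2}\|y\|$. Every permitted direction satisfies $|e^\top y|\le\nu(y)$, so every projector difference satisfies $|y^\top Dy'|\le2\nu(y)\nu(y')$. Moreover,

$$h_i(f)=2D(f-G),\qquad\nu(f-G)\le2\sqrt v,\qquad\mathbb E\nu(\varepsilon_s)\le2\sqrt{3v}.$$

By (11) and independence of the parts, the expected largest error is $O(v)$. Proposition 4(a) with unit weights gives the same order for the radius.

For the finite submenu, choose coordinates on $e_0^\perp$ and take

$$e=e_0\cos d^{-1/2}+x\sin d^{-1/2},\qquad x\in\{\pm1\}^{d-1}/\sqrt{d-1}.$$

Then $L\ge(d-1)\log2$. The recipes for $x$ and $-x$ have $\|T\|_{\rm op}=v\sin(2d^{-1/2})\ge vd^{-1/2}$. Their radius (1) is at least $2L\|T\|_{\rm op}\ge v\sqrt d\log2$.

## D THEOREM-LEVEL COMPARISON AND SOURCES OF THE TOOLS

**Loss comparisons.** Conditioning on the source bank, targeting future pooled risks, and reporting (6) all come from CFC. Bellec & Zhang (2021) give exact second moments of Stein-type errors for differentiable estimators under Gaussian noise. Trippe et al. (2023) obtain exact bounds for particular shrinkage comparisons, and a Berry–Esseen guarantee for a pair of symmetric affine estimates. Rohde & Dümbgen (2013) construct confidence sets for the risk-optimal coordinate model, with oracle inequalities. These results are more explicit in their own settings, but they do not determine the best simultaneous width for a general menu.

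**Regions for a mean.** Arlot et al. (2010) assume Gaussian or bounded symmetric observations. Zinovev (2026) treats symmetric observations and arbitrary seminorms. Their problem corresponds to contrasts linear in $f$ and free of $Y$, and we claim no priority for that case. Our depth condition is a directional version of the median-bias condition of Kuchibhotla et al. (2024).

**Splitting and decoupling.** The center (7) is a U-statistic correction across three parts. Decoupling is classical (de la Peña & Giné, 1999), and split-sample inference for quadratic quantities appears in Robins & van der Vaart (2006) and Kim & Ramdas (2024). Lemma 5 adapts the argument for symmetrization in probability (Giné & Zinn, 1984), with an observable scalar bound in place of a known one. Splitting by simulated Gaussian noise is also established (Rasines & Young, 2023).

**The converse.** Averaging coverage over a prior is a standard device, and (12) is quoted. The new step is to arrange identity (8) so that the same two suprema serve both directions. They can be bounded from the data under (4), and they are controlled by the radii of every honest band.
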